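# ON ASYMPTOTIC OPTIMALITY AMONG SYMMETRIC STRATEGIES FOR STORAGE HIERARCHIES WITH AN INDEPENDENT REFERENCE STRING

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper is about managing a storage hierarchy when the behaviour of the program has to be learned during its execution. A program of $n$ pages produces a *reference string* $\eta_1,\dots,\eta_N$. After each reference the pages may be redistributed among the levels, and both transfers and accesses have a cost. In the *independent reference model* the $\eta_t$ are independent and

$$P\{\eta_t=i\}=p_i,\qquad i=1,\dots,n .$$

The length $N$ is known and $p$ is not. The performance index is the expected total cost.

For two levels and known $p$, optimal demand paging was described by Aho, Denning and Ullman [1]. Arató, Benczúr and Krámli [2], building on [3], treated unknown $p$. They considered *symmetric* procedures, which make no use of the names of the pages. For two levels and two special loss functions they proved that the least frequently used (LFU) strategy is optimal among these procedures for every $p$. They called this property absolute optimality. We ask how much of it survives for more levels and other losses.

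Later work mostly compares a learning procedure with one that is told which pages are the popular ones. The resulting bounds depend on the gaps between the $p_i$ [5], on the capacity of the first level [13], or on the number of memory states [6]. Some such dependence is necessary. When the capacity is comparable with $N$, learning the names alone can cost a fixed fraction of $N$.

We keep the comparison of [2]. The *regret* of a procedure at $p$ is the excess of its expected cost over that of the best symmetric procedure designed for this $p$. The competitors include LFU, LRU and all their symmetric variants, with parameters tuned to the true distribution.

Our main result holds for every finite system in which the costs and the initial state do not depend on the names of the pages, the transfer costs satisfy the triangle inequality, and one access costs at most 1. In every such system **one explicit procedure has regret at most**

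$$C\,N\,\frac{\log\log N}{\log N}$$

**for all $p$ simultaneously** (Theorem 2). The constant $C$ is absolute. It does not depend on the number of pages or levels, on the capacities, or on the size of the transfer costs.

This rate cannot be improved in the class, even for two levels (Theorem 4). For ordinary two-level paging in which a transfer costs more than an access to the second level, regret of order $N/\log N$ is unavoidable in large systems (Theorem 5). Exact absolute optimality therefore fails there. We also obtain the bound $CN(\log\log N/\log N)^{1/2}$ for an arbitrary fixed collection of references presented in random order (Theorem 3).

The comparison with symmetric rules goes back to Robbins [17]. Bounds uniform, or nearly uniform, in the size of the alphabet are known for estimating a distribution (Orlitsky and Suresh [14], Valiant and Valiant [19], Han *et al.* [8]). Rozhoň [18] uses a comparison of the same kind for certain scheduling problems. In estimation a single decision is made at the end, whereas here each decision affects all later costs. Moreover, an estimated law of the string may be almost singular with respect to the true one, so a procedure optimal for the former carries no evident guarantee under the latter. Lemmas 1 and 3 overcome this difficulty.

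Several tools are borrowed. That frequency counts can be extrapolated over a logarithmically longer time was discovered in [15] and [19]. Lemma 2 adapts the minimum distance method of Jana, Polyanskiy and Wu [12] and the three-lines argument used there and in [16]. Our forecasts use the Good–Turing identity [7]. Bellman equations with an opponent are familiar from robust control [9], [11]. The lower bounds use moment matching, as in Wu and Yang [20].

In § 1 we construct the procedure and study it under a uniform prior on the names of the pages. In § 2 we remove the prior. The lower bounds are proved in § 3. Logarithms are natural, and $C$ denotes absolute constants, which we have not tried to make small.

## 1. The Bayesian case

Let $W$ be the group of permutations of the pages $1,\dots,n$.

DEFINITION 1. A *storage system* consists of a finite set $\Delta$ of states on which $W$ acts, an initial state $d_0$ fixed by $W$, and a loss function

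$$X(d,d',i)=\rho(d,d')+\ell(d,d',i).$$

The functions $\rho$ and $\ell$ are invariant under $W$, and

$$\rho\ge 0,\qquad \rho(d_0,d_0)=0,\qquad \rho(d,d'')\le\rho(d,d')+\rho(d',d''),\qquad 0\le \ell\le 1. \tag{1}$$

A *procedure* $\delta$ chooses the state $d_t$ as a function of $\eta_1,\dots,\eta_t$ and of a random variable independent of the string. Its loss at the moment $t$ is $X_t=X(d_{t-1},d_t,\eta_t)$, and its *risk* is $E\sum_{t=1}^N X_t$.

Thus every metrical task system [4] which has this symmetry and has service costs in $[0,1]$ is a storage system. In a hierarchy with any number of levels, a state assigns a level to each page within the capacities, and all pages start on the last level. Then $\rho$ is the cost of the cheapest rearrangement and $\ell$ is the access time.

For two levels, let $d$ be the set of at most $m$ pages on the first level, and let $d_0=\emptyset$. A basic example is

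$$X(d,d',i)=c\,|d'\setminus d|+\mathbf 1\{i\notin d'\}. \tag{2}$$

For $c=1/2$, an access to the second level costs as much as fetching the page and restoring the displaced one. Up to scale and the empty initial state, this is case B of [2]. Case A corresponds to $\rho=0$ and $\ell=\mathbf 1\{i\notin d\}$.

It is convenient to sample without replacement. In this section an urn contains $U\ge N$ balls, of which $K_{w(i)}$ bear the number $i$. The integers $K_1,\dots,K_n\ge0$ are fixed, and $w$ is uniformly distributed on $W$. The string consists of the first $N$ balls drawn. The Bayes procedure may use the numbers $K_i$. Ours will use only $U$.

Fix integers $2\le s\le N/3$ and $B\ge2$, and put

$$\Lambda=\frac Us,\qquad N'=\min(N,U-s),\qquad \theta=\frac{s(U-N')}{N'(U-s)},$$

$$J=\lceil 2\Lambda B\rceil,\qquad b=\frac{2\Lambda J}{s},\qquad \Gamma=1+bN,\qquad \kappa=s^{-\theta/6}+e^{-B/4}.$$

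Note that $0<\theta\le1$. Let $f_i(t)$ be the frequency of page $i$ in $\eta_1,\dots,\eta_t$. Let $Z_k(t)$ be the number of pages with $f_i(t)\ge k$, and $\varphi_k(t)$ the number with $f_i(t)=k$.

The procedure $\delta^*$ remains in $d_0$ up to the moment $s$. It then makes two computations.

*The forecasts.* For a real vector $g=(g_1,\dots,g_U)\ge0$ with $\sum_j jg_j=U$, put $T_0(t;g)=n$ and

$$T_k(t;g)=\sum_j g_j\,P\{\mathrm{Bin}(j,t/U)\ge k\},\qquad k\ge1 .$$

Among these vectors choose $\hat g$ to minimize

$$\sum_{k\ge1}|T_k(s;g)-Z_k(s)|, \tag{3}$$

using a fixed rule that depends only on the numbers $Z_k(s)$. This is a linear program. Put

$$\hat\varphi_k(t)=\big(T_k(t;\hat g)-T_{k+1}(t;\hat g)\big)_+,\qquad \hat M_k(t)=\frac{k+1}{t+1}\,\hat\varphi_{k+1}(t+1).$$

If $0\le k\le J$ and $\hat\varphi_k(t)>0$, let

$$\mu_t(k)=\min\big(b,\ \hat M_k(t)/\hat\varphi_k(t)\big).$$

Otherwise let $\mu_t(k)=0$.

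Call page $i$ *heavy* if $f_i(s)>B$, and *light* otherwise. Our forecast of the probability that $\eta_{t+1}=i$ is $f_i(s)/s$ for a heavy page and $\mu_t(f_i(t))$ for a light one. The forecasts need not add up to 1. What matters is that, after the moment $s$, the forecast for a page is not affected by references to other pages.

*The Bellman equations.* For a frequency vector $f$, a probability vector $q$ and $s\le t<N'$, define the penalty

$$\pi_t(f,q)=\sum_{i\text{ heavy}}\Big|q_i-\frac{f_i(s)}s\Big|+\Gamma\sum_{i\text{ light}}|q_i-\mu_t(f_i)| . \tag{4}$$

For $t\ge N'$ put $\pi_t=0$. Let $v_N=0$, and for $s\le t<N$ let

$$v_t(f,d)=\max_q\Big\{\sum_i q_i\min_{d'}\big[X(d,d',i)+v_{t+1}(f+\mathbf e_i,d')\big]-\pi_t(f,q)\Big\}, \tag{5}$$

where $\mathbf e_i$ is the $i$th unit vector. On observing $\eta_{t+1}=i$, the procedure $\delta^*$ moves to a state $d'$ which attains the inner minimum for $f=f(t)$, $d=d_t$. Ties are broken uniformly at random.

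Our first lemma assumes nothing about the law of the string.

LEMMA 1. *Fix $\eta_1,\dots,\eta_s$, and let the remaining references have any joint law. Let $q(t)$ be the conditional distribution of $\eta_{t+1}$ given $\eta_1,\dots,\eta_t$, and put*

$$\Pi=E\sum_{t=s}^{N-1}\pi_t(f(t),q(t)).$$

*Then for every procedure $\delta$ with $d_s=d_0$,*

$$E_{\delta^*}\sum_{t>s}X_t\le E_\delta\sum_{t>s}X_t+2\Pi+N-N'.$$

*Proof.* Substitute $q=q(t)$ in (5) along the path of $\delta^*$, take expectations and sum over $t$. This gives

$$E_{\delta^*}\sum_{t>s}X_t\le v_s(f(s),d_0)+\Pi. \tag{6}$$

To bound $v_s$, we run $\delta$ on $\eta$ and construct alongside it a second string $\eta'$. This string agrees with $\eta$ up to the moment $s$, and its frequencies are denoted by $f'(t)$.

Let $q'(t)$ attain the maximum in (5) at $(f'(t),d_t)$, where $d_t$ is the state of $\delta$. Given the joint past, draw $\eta_{t+1}$ and $\eta'_{t+1}$ from a maximal coupling of $q(t)$ and $q'(t)$. Then exactly one of them equals $i$ with conditional probability $|q_i(t)-q_i'(t)|$. The joint law of $\eta$ and the decisions of $\delta$ is unchanged by this construction.

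Put $\Pi'=E\sum_t\pi_t(f'(t),q'(t))$. In (5), bound the inner minimum by its value at the state chosen by $\delta$. Summing over $t$ and using $0\le\ell\le1$, we get

$$v_s(f(s),d_0)\le E\sum_{t>s}X(d_{t-1},d_t,\eta'_t)-\Pi'\le E_\delta\sum_{t>s}X_t+\sum_{t>s}P\{\eta_t\ne\eta_t'\}-\Pi' . \tag{7}$$

Write the penalties (4) of the two strings as $h_t+\Gamma l_t$ and $h_t'+\Gamma l'_t$. Call a light page *spoiled* from the first moment at which exactly one of the strings refers to it. A light page that is not yet spoiled has the same frequency in both strings, and hence the same forecast. By the triangle inequality, the expected number of pages spoiled up to the moment $N'$ is therefore at most

$$\sigma=\sum_{s\le t<N'}E(l_t+l_t').$$

The two forecasts for a spoiled page differ by at most $b$. For every other page they coincide. Thus for $s\le t<N'$,

$$P\{\eta_{t+1}\ne\eta'_{t+1}\}\le E\sum_i|q_i(t)-q'_i(t)|\le E(h_t+h_t'+l_t+l_t')+b\sigma .$$

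Since $\Gamma=1+bN$, these bounds add up to at most $\Pi+\Pi'$. The remaining moments contribute at most $N-N'$. Hence $\Pi'$ cancels in (7), and (6) completes the proof. ∎

We must now show that $\Pi$ is small for the urn. For fixed $w$ write $p_i=K_{w(i)}/U$. We use three facts about sampling without replacement.

(a) A hypergeometric variable $Y$ has $\operatorname{Var}Y\le EY$. If $EY\ge2u$, then $P\{Y\le u\}\le e^{-u/4}$. This is the Chernoff bound, which applies without replacement by [10, Theorem 4].

(b) Suppose that a function of the set of the first $t$ balls changes by at most $u$ when one ball is exchanged. Then its variance is at most $tu^2$. Indeed, the continuations of two possible outcomes of a draw can be matched by transposing the two balls. So the increments of the Doob martingale are bounded by $u$.

(c) For $u\ge2$,

$$\sum_iE\Big[|f_i(t)-tp_i|\,\mathbf 1\{\max(f_i(t),tp_i)>u\}\Big]\le t\sqrt{2/u}.$$

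If $tp_i\ge u/2$, the $i$th term is at most $\sqrt{tp_i}\le tp_i\sqrt{2/u}$. Otherwise the event implies $|f_i(t)-tp_i|>u/2$, and the term is at most $2\operatorname{Var}f_i(t)/u\le tp_i\sqrt{2/u}$.

LEMMA 2. *For $s\le t\le N'$ and $k\ge0$,*

$$E|\hat\varphi_k(t)-E\varphi_k(t)|+E|\varphi_k(t)-E\varphi_k(t)|\le CUs^{-\theta/6}.$$

*Proof.* These quantities do not depend on $w$, so we fix it. By (b), $\operatorname{Var}Z_k(t)\le t$. Since $\varphi_k=Z_k-Z_{k+1}$ and $\sqrt t\le Us^{-1/2}$, this bounds the second term.

Let $g_j$ be the number of pages that have $j$ balls. Then $T_k(t;g)=EZ_k(\tau)$, where the number of draws $\tau$ is an independent $\mathrm{Bin}(U,t/U)$ variable. Each draw increases exactly one of the $Z_k$ by 1. Hence

$$\sum_{k\ge1}|T_k(t;g)-EZ_k(t)|\le E|\tau-t|\le\sqrt t. \tag{8}$$

Take $u=\lceil s^{1/3}\rceil$, and let $\tilde f$ be an independent copy of $f$. By (c),

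$$\sum_{k>u}E|Z_k(s)-EZ_k(s)|\le\sum_iE\big|(f_i(s)-u)_+-(\tilde f_i(s)-u)_+\big|\le2s\sqrt{2/u}.$$

The terms with $1\le k\le u$ contribute at most $u\sqrt s$. Together with (8), this shows that the value of (3) at the true $g$ has expectation at most $Cs^{5/6}$. Since $\hat g$ minimizes (3), the quantity

$$A=\sum_{k\ge1}|T_k(s;\hat g)-T_k(s;g)|$$

satisfies $EA\le Cs^{5/6}$. Also $A\le2s$, because $\sum_{k\ge1}T_k(s;\cdot)=s$.

Consider the polynomial

$$H(z)=\sum_j(\hat g_j-g_j)\,\frac{1-(1-z/U)^j}{z}.$$

In the disc $|z-U|\le U$ the fraction has modulus at most $j/U$, so $|H|\le2$ there. The generating function of the binomial distribution gives

$$tH(t(1-x))=\sum_{k\ge1}\big(T_k(t;\hat g)-T_k(t;g)\big)x^{k-1}. \tag{9}$$

In particular $|H|\le A/s$ on the circle $|z-s|=s$.

The map $\zeta=1/z$ takes the circle $|z-t|=t$ to the line $\operatorname{Re}\zeta=1/(2t)$. Apply Hadamard's three-lines theorem to $H(1/\zeta)$ in the strip $1/(2U)\le\operatorname{Re}\zeta\le1/(2s)$. On the circle $|z-t|=t$ we obtain

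$$|H|\le2\Big(\frac A{2s}\Big)^{\theta_t}\le 2\Big(\frac A{2s}\Big)^{\theta},\qquad\text{where }\ \theta_t=\frac{s(U-t)}{t(U-s)}\ge\theta .$$

Cauchy's estimate for the coefficients in (9), followed by Jensen's inequality, gives

$$E|T_k(t;\hat g)-T_k(t;g)|\le CUs^{-\theta/6}.$$

Combine this with (8) for $k$ and $k+1$, recalling that $T_0=Z_0=n$. Taking the positive part in $\hat\varphi_k$ can only reduce the error. ∎

LEMMA 3. *In the urn model with uniformly distributed $w$,*

$$E\sum_{t=s}^{N-1}\pi_t(f(t),q(t))\le CN\big(\Lambda B^{-1/2}+\Lambda^7B^3\kappa\big).$$

*Proof.* Fix $s\le t<N'$. Given $w$ and the past, page $i$ is drawn next with probability

$$r_i=\frac{Up_i-f_i(t)}{U-t}=p_i+\frac{tp_i-f_i(t)}{U-t},\qquad 0\le r_i\le\Lambda p_i .$$

We have $q_i(t)=E(r_i\mid\eta_1,\dots,\eta_t)$. The forecasts are functions of $\eta_1,\dots,\eta_t$, so the conditional Jensen inequality allows us to pass from $q_i(t)$ to $r_i$. We divide the pages into three groups.

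*Heavy pages.* These have $f_i(t)\ge f_i(s)>B$. Applying (c) at the moments $t$ and $s$, we bound their expected contribution to (4) by

$$\Big(\frac t{U-t}+1\Big)\sqrt{2/B}\le\Lambda\sqrt{2/B}. \tag{10}$$

*Light pages with $f_i(t)>J$.* Their forecast is 0. Given $f_i(t)=k>J$, the variable $f_i(s)$ is hypergeometric with mean $ks/t\ge2B$. By (a), the expected sum of $r_i$ over these pages is at most $\Lambda e^{-B/4}$.

*Light pages with $f_i(t)\le J$.* The law of the string is invariant under reordering the references and under renaming the pages. Hence pages of equal frequency have equal $q_i(t)$. Put

$$M_k=\sum_{i:\,f_i(t)=k}r_i .$$

Omitting the argument $t$, we have for $k\le J$

$$E\sum_{i:\,f_i=k}|q_i-\mu(k)|=E\Big|\sum_{i:\,f_i=k}q_i-\varphi_k\mu(k)\Big|\le E|M_k-\varphi_k\mu(k)| .$$

Since $\hat\varphi_k\mu(k)=\min(\hat M_k,b\hat\varphi_k)$ and $0\le\mu(k)\le b$, comparison with $\min(M_k,b\varphi_k)$ gives

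$$|M_k-\varphi_k\mu(k)|\le(M_k-b\varphi_k)_++|M_k-\hat M_k|+2b|\varphi_k-\hat\varphi_k|. \tag{11}$$

The expectations of these terms do not depend on $w$, which we now fix.

Let $M_k^*$ be the part of $M_k$ that comes from pages with $sp_i>2J$. By (a), $EM_k^*\le\Lambda e^{-J/4}\le\Lambda\kappa$. Every other page has $r_i\le b$. So the first term in (11) is at most $M^*_k$. Moreover, exchanging one ball changes $M_k-M_k^*$ by at most $2b$, and (b) gives

$$E|M_k-EM_k|\le2b\sqrt t+2\Lambda\kappa .$$

Now $EM_k$ is the probability that the page $\eta_{t+1}$ has frequency $k+1$ at the moment $t+1$. By exchangeability,

$$EM_k=\frac{k+1}{t+1}\,E\varphi_{k+1}(t+1).$$

As $(k+1)/(t+1)\le b$, Lemma 2 gives $E|\hat M_k-EM_k|\le CbU\kappa$. It gives the same bound for the last term in (11). So the right side of (11) has expectation at most $CbU\kappa$.

Finally, sum over $k\le J$, add the second group and multiply by $\Gamma$. Since $bU=2\Lambda^2J$, $\Gamma\le1+bU$ and $J\le3\Lambda B$, the light pages contribute at most

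$$C\Lambda^4J^3\kappa\le C\Lambda^7B^3\kappa .$$

Adding (10) and summing over $t$ proves the lemma. ∎

THEOREM 1. *For every storage system and every urn of $U\ge N$ balls with uniformly distributed $w$, the risk of $\delta^*$ exceeds the minimal Bayes risk by at most*

$$C\big(s+N\Lambda B^{-1/2}+N\Lambda^7B^3\kappa\big).$$

*In particular, the excess is at most $Cs$ if*

$$B=\lceil\Lambda^4\rceil\qquad\text{and}\qquad\theta\log s\ge120\log\Lambda. \tag{12}$$

*Proof.* Let $\delta$ be any procedure. Modify it so that it stays in $d_0$ up to the moment $s$, and takes the states of $\delta$ from the moment $s+1$ on. By (1), the transfer at the moment $s+1$ costs no more than the first $s+1$ transfers of $\delta$ together. So the loss of the modified procedure after the moment $s$ is at most the total loss of $\delta$ plus 1.

Apply Lemma 1 to the modified procedure, conditionally on $\eta_1,\dots,\eta_s$, and then apply Lemma 3. The loss of $\delta^*$ up to the moment $s$ is at most $s$, and $N-N'\le s$. This proves the first assertion.

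Under (12) we have $\Lambda B^{-1/2}\le1/\Lambda$ and

$$\Lambda^7B^3\kappa\le8\Lambda^{19}\big(\Lambda^{-20}+e^{-\Lambda^4/4}\big)\le C/\Lambda .$$

Since $N/\Lambda\le s$, the second assertion follows. ∎

## 2. Asymptotic optimality among symmetric procedures

DEFINITION 2. A procedure is *symmetric* if, for every string $y$ and every $w\in W$, its decisions on the renamed string $w(y)$ have the same joint law as $w(d_1),\dots,w(d_N)$, where $d_1,\dots,d_N$ are its decisions on $y$.

Let $R(\delta,P)$ be the risk of $\delta$ when the string has the law $P$, and put

$$V(P)=\min_{\delta\text{ symmetric}}R(\delta,P).$$

The *regret* of $\delta$ is $R(\delta,P)-V(P)$. For independent references we write $p$ in place of $P$.

As observed in [2], the risk of a symmetric procedure does not change when the pages are renamed. It therefore equals its Bayes risk under a uniformly random renaming. Conversely, any procedure becomes symmetric if it first renames the pages at random, and its Bayes risk is unchanged. Thus $V(P)$ is the minimal Bayes risk.

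The procedure $\delta^*$ is symmetric. Indeed, $\hat g$ does not depend on the names, the equations (5) commute with renaming, and ties are broken uniformly.

We can now prove the main result.

THEOREM 2. *There is an absolute constant $C$ with the following property. For every storage system and every $N\ge3$ there is a symmetric procedure $\delta^*$ such that, for independent references with any distribution $p$,*

$$R(\delta^*,p)\le V(p)+CN\,\frac{\log\log N}{\log N}.$$

*Proof.* Staying in $d_0$ costs at most $N$, so we may assume that $N$ exceeds a large absolute constant. Take

$$U=2N,\qquad s=\Big\lceil500\,N\,\frac{\log\log N}{\log N}\Big\rceil,\qquad B=\lceil\Lambda^4\rceil .$$

Then $N'=N$ and $\theta\ge s/(2N)\ge250\log\log N/\log N$. Also $s\le N/3$, $\log s\ge\frac12\log N$ and $\Lambda\le\log N$. So (12) holds.

Extend the independent string to length $2N$, and let $K$ be its frequency vector. Given $K$, the first $N$ references have the law $P_K$ of drawing from the urn $K$. Let $\delta$ be any symmetric procedure. The risks of $\delta$ and $\delta^*$ under $P_K$ equal their Bayes risks, so Theorem 1 gives

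$$R(\delta^*,P_K)\le R(\delta,P_K)+Cs .$$

Average over $K$, and then minimize over $\delta$. ∎

THEOREM 3. *For every storage system and every $N\ge3$ there is a symmetric procedure $\delta^*$ with the following property. If $P$ is the law of a uniformly random reordering of any fixed string of length $N$, then*

$$R(\delta^*,P)\le V(P)+CN\Big(\frac{\log\log N}{\log N}\Big)^{1/2}.$$

*Proof.* Again let $N$ be large. Take $U=N$, $s=\lceil16N(\log\log N/\log N)^{1/2}\rceil$ and $B=\lceil\Lambda^4\rceil$. Then $N'=N-s$ and

$$\theta=\frac{s^2}{(N-s)^2}\ge256\,\frac{\log\log N}{\log N}.$$

Condition (12) holds as before, and Theorem 1 applies. ∎

*Remark 1.* The competitors in Theorem 2 cannot be allowed to know the names. Take case A with $m=N$ and $n=N^3$, and let $p$ be uniform on a random set of $N$ pages. A procedure that knows this set loses at most 1. For a procedure that does not, each first reference is a fault with probability at least $1-N/(n-N)$. Its risk is therefore at least $(1-e^{-1}-o(1))N$.

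*Remark 2.* Theorem 2 does not extend to Markov strings. Take (2) with $c=3/2$ and $m=N$ even. Compare the path $1,\dots,N$ with the cycle $1,\dots,N/2$ traversed twice. The values of $V$ are $N$ and $3N/4$. Suppose a procedure fetches on average $x$ of the pages $1,\dots,N/2$ during the common first half. Its regrets are then at least $x/2$ and $(N/2-x)/2$, and one of these is at least $N/8$.

*Remark 3.* The forecasts do not depend on the loss function and require only a linear program of size polynomial in $N$. The recursion (5) is much more expensive, and we do not know a polynomial-time implementation of it.

## 3. Lower bounds for the regret

We construct two priors on $p$ which cannot be distinguished from the first $s$ references, but which call for different decisions during that time. Put

$$\psi(\lambda)=\int_0^1e^{-\lambda u}\,du .$$

LEMMA 4. *For every $a>0$ and every integer $L\ge1$ there are probability measures $\nu_0,\nu_1$ on $\{0,\ a/4,\ a,\ 4a,\dots,L^2a\}$ such that*

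(i) *their moments of orders $1,\dots,L$ coincide;*

(ii) *$\nu_0\{0\}=0$ and $\nu_1\{0\}\ge1/2$, and both give mass at most $j^{-2}$ to $j^2a$ for $1\le j\le L$;*

(iii) *if $a\le1$, then $\int\psi\,d(\nu_1-\nu_0)\ge e^{-C/a}$.*

*Proof.* Let $\lambda_0=a/4$ and $\lambda_j=j^2a$ for $1\le j\le L$. Put

$$\alpha_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad 0\le j\le L .$$

By Lagrange interpolation, $\sum_j\alpha_jQ(\lambda_j)=Q(0)$ for every polynomial $Q$ of degree at most $L$. We have $\alpha_0>0$, and for $j\ge1$

$$|\alpha_j|=\frac1{4j^2-1}\cdot\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le\frac2{4j^2-1}.$$

These bounds add up to at most 1. Hence the positive and negative parts satisfy

$$A:=\sum_j\alpha_j^+=1+\sum_j\alpha_j^-\in[1,2].$$

Let $\nu_0$ put mass $\alpha_j^+/A$ at $\lambda_j$. Let $\nu_1$ put mass $\alpha_j^-/A$ at $\lambda_j$ and mass $1/A$ at 0. Then (i) and (ii) hold.

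Let $S=\sum_{j=0}^LY_j/\lambda_j$, where the $Y_j$ are independent standard exponential variables. Its tail is $P\{S>u\}=\sum_j\alpha_je^{-\lambda_ju}$. Therefore

$$\int\psi\,d(\nu_1-\nu_0)=\frac1A\int_0^1P\{S\le u\}\,du\ge\frac14\,P\Big\{4Y_0+\sum_{j=1}^\infty \frac{Y_j}{j^2}\le y\Big\},\qquad y=\frac a2 .$$

Put $h=\lceil4/y\rceil$. The last event occurs if the following three independent events do.

- $4Y_0\le y/4$. This has probability at least $y/32$.
- $Y_j\le j^2/h^2$ for $1\le j\le h$. This has probability at least $2^{-h}(h!/h^h)^2\ge(2e^2)^{-h}$.
- $\sum_{j>h}Y_j/j^2\le y/2$. This has probability at least $1/2$, by Markov's inequality.

Multiplying these bounds gives (iii). ∎

Fix $0<\beta<1$, put $L=\lceil\log N\rceil$, and suppose that

$$1/L\le a\le L,\qquad \sqrt N\le s\le \frac N{40aL}. \tag{13}$$

For $x=0,1$, let $\bar\nu_x$ be $(1-\beta)\nu_x$ plus a mass $\beta$ at 0. We define a prior $\xi_x$ on distributions over $n=2N^4$ pages.

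For each atom $\lambda>0$, take an independent Poisson number of pages of weight $\lambda$, with mean $N\bar\nu_x\{\lambda\}/\lambda$. If there are more than $N^4$ such pages in all, discard them; this has probability $O(LN^{-3})$. Add $N^4$ *rare* pages, which share the weight $N\bar\nu_x\{0\}$ equally. The remaining pages get weight 0. Assign the names uniformly at random, and let $p$ be proportional to the weights.

Before the discarding, the total weight $\Omega$ has mean $N$ and variance at most $NaL^2\le NL^3$. So $\Omega/N\to1$ in probability. We write $P_x,E_x$ for probability and expectation under $\xi_x$.

LEMMA 5. *Under (13), as $N\to\infty$:*

(i) *the laws of $(\eta_1,\dots,\eta_s)$ under $\xi_0$ and $\xi_1$ are at total variation distance $o(1)$;*

(ii) *the number $D$ of distinct pages in $\eta_1,\dots,\eta_N$ satisfies $E_x|D-D_x|=O(\sqrt{NL^3})$, where $D_x=N\int\psi\,d\bar\nu_x$;*

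(iii) *if $a$ is fixed, the expected number of $t\le s$ for which $\eta_t$ has occurred before is $o(s)$ under both priors.*

*Proof.* Since the names are uniformly random, only the pattern of equalities in the string matters. We may ignore the discarding and treat every reference to a rare page as a reference to a new page. This changes the pattern of the first $N$ references with probability $O(N^{-2})$, which is negligible in all three assertions.

Let each page emit references as a Poisson process whose rate is its weight. Given the weights, the merged sequence is an independent string with distribution $p$. The number $Q(u)$ of references up to the time $u$ has mean $Nu$ and variance at most $Nu(1+uaL^2)$. The numbers of pages referred to exactly $k$ times up to the time $u$, for $k\ge1$, are independent Poisson variables with means

$$Nu\int e^{-u\lambda}\,\frac{(u\lambda)^{k-1}}{k!}\,\bar\nu_x(d\lambda). \tag{14}$$

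Given these numbers, the order of the references is uniform under either prior.

Take $u=\varepsilon=2s/N$. By Chebyshev's inequality, $Q(\varepsilon)\ge s$ with probability $1-o(1)$. Expand the integrands in (14) in powers of $\lambda$. By Lemma 4(i), the powers up to $L$ contribute equally for $x=0$ and $x=1$. By (13), $2\varepsilon aL^2\le L/10$. So the absolute differences of the means, summed over $k$, are at most

$$2N\varepsilon\sum_{r>L}\frac{(2\varepsilon aL^2)^r}{r!}\le2N\sum_{r>L}\Big(\frac e{10}\Big)^r\le N3^{-L}=o(1).$$

The total variation distance between two Poisson laws is at most the difference of their means. This proves (i).

By (14), the number of distinct pages up to the time 1 is Poisson with mean $D_x\le N$. It differs from $D$ by at most $|Q(1)-N|$. This proves (ii).

The expected number of repeated references up to the time $\varepsilon$ is $2s\int(1-\psi(\varepsilon\lambda))\,\bar\nu_x(d\lambda)$. By Lemma 4(ii), this is at most

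$$2s\Big(\varepsilon a+\sum_{j\ge1}\min(j^{-2},\varepsilon a)\Big).$$

Since $\varepsilon a\to0$, we obtain (iii). ∎

The next theorem shows that the rate in Theorem 2 is exact. The system is case B with a fee for starting to use the first level.

THEOREM 4. *There is an absolute constant $\gamma>0$ such that for every large $N$ there is $F>0$ with the following property. In the two-level system with $n=2N^4$, $m=N$ and*

$$X(d,d',i)=F\,\mathbf 1\{d=\emptyset\ne d'\}+\tfrac12|d'\setminus d|+\mathbf 1\{i\notin d'\},$$

*every procedure has regret at least $\gamma N\log\log N/\log N$ for independent references with some distribution $p$.*

*Proof.* The system satisfies (1). Take $\beta=1/2$ and

$$s=\Big\lfloor\gamma_1N\,\frac{\log\log N}{\log N}\Big\rfloor,\qquad a=\frac N{40sL}.$$

For large $N$, (13) holds and $a\le1$. If the constant $\gamma_1>0$ is small enough, Lemma 4(iii) gives

$$G:=\frac{D_1-D_0}4\ge\frac N{8\sqrt{\log N}}\ge s .$$

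Put $F=N-(D_0+D_1)/4$. Then $F>0$, $F+D_0/2=N-G$ and $F+D_1/2=N+G$.

Never using the first level costs $N$. Fetching every page at its first reference costs $F+D/2$. Both procedures are symmetric, so Lemma 5(ii) gives

$$E_0V(p)\le N-G+o(s),\qquad E_1V(p)\le N. \tag{15}$$

For an arbitrary procedure, let $\tau$ be the first moment with $d_\tau\ne\emptyset$. If there is none, put $\tau=\infty$; the loss is then $N$. Otherwise the procedure pays $\tau-1$ before the moment $\tau$. From then on it pays the fee, and at least $1/2$ for each distinct page referred to. There are at least $D-\tau+1$ such pages, so its loss is at least $F+D/2+(\tau-1)/2$.

Since $G\ge s$, in both cases the loss is bounded below by each of

$$N-G+\frac s2\,\mathbf 1\{\tau>s\}-\frac{|D-D_0|}2\qquad\text{and}\qquad N+s\,\mathbf 1\{\tau\le s\}-\frac{|D-D_1|}2 .$$

Use the first bound under $\xi_0$ and the second under $\xi_1$. By (15) and Lemma 5, the two mean regrets add up to at least

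$$\frac s2\big(P_0\{\tau>s\}+P_1\{\tau\le s\}\big)-o(s)=\frac s2-o(s).$$

Hence the regret is at least $s/5$ for some $p$. ∎

Without the fee, almost the same bound holds as soon as a transfer is dearer than an access.

THEOREM 5. *For every $c>1$ there is $\gamma(c)>0$ such that the following holds for large $N$. In the two-level system (2) with $n=2N^4$ and $m=N$, every procedure has regret at least $\gamma(c)N/\log N$ for independent references with some distribution $p$.*

*Proof.* Since $c>1$, we can choose $\beta\in(0,1)$ and $\gamma>0$ with

$$1-c\beta\ge2\gamma,\qquad c\,\frac{1+\beta}2-1\ge\gamma .$$

Fix $a\ge1$ so large that a binomial variable with mean at least $a/16$ is less than $c$ with probability at most $\gamma/c$. Put $s=\lfloor N/(40aL)\rfloor$.

Let $\alpha$ be the total probability of the rare pages. Since $\Omega/N\to1$ in probability, Lemma 4(ii) gives

$$E_0|\alpha-\beta|\to0,\qquad E_1\Big(\frac{1+\beta}2-\alpha\Big)_+\to0 .$$

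Let $\delta$ be any procedure. The priors are invariant under renaming, so we may suppose that $\delta$ is symmetric. We may also suppose that it fetches a page only at a reference to that page, and never removes one. To arrange this, fetch page $i$ at the first $t$ with $\eta_t=i\in d_t$, and keep it. This is feasible because $m=N$, preserves symmetry, and does not increase the loss.

Let $z_t$ be the probability that $\delta$ fetches $\eta_t$, given $\eta_1,\dots,\eta_{t-1}$ and given that $\eta_t$ is a particular new page. By symmetry it is the same for all new pages. By Lemma 5(i),

$$E_0z_t-E_1z_t=o(1)\quad\text{uniformly in }t\le s. \tag{16}$$

We compare $\delta$ with two modifications. Both are symmetric, so the expected saving achieved by either is a lower bound for the regret of $\delta$.

*First modification.* Whenever $\delta$ fetches a page at its first reference, at a moment $t\le s$, postpone the transfer to the second reference. This saves $c-1$ if the page never recurs, and loses 1 otherwise.

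Given $p$ and the past, the probability that $\eta_t$ is a rare page occurring nowhere else in the string is at least $\alpha-N^{-3}$. Under $\xi_1$ the expected saving is therefore at least

$$\sum_{t\le s}E_1\big[z_t(c\alpha-1)\big]-o(s)\ge\gamma\sum_{t\le s}E_1z_t-o(s). \tag{17}$$

*Second modification.* Fetch at once every page whose first reference falls at a moment $t\le s$. Consider such a page which $\delta$ does not fetch at once. On it $\delta$ pays at least 1, and at least $1+c$ if there are $c$ or more later references. The saving is thus at least

$$1-c\,\mathbf 1\{\text{the page has fewer than }c\text{ later references}\}.$$

When $\Omega\le2N$, a page of positive weight that is not rare has probability at least $a/(8N)$. At least $N/2$ references remain after the moment $s$. Given $p$ and the past, the page $\eta_t$ therefore has fewer than $c$ later references with probability at most $\alpha+\gamma/c$. By Lemma 5(iii), the moments at which $\eta_t$ is not new contribute $o(s)$. Under $\xi_0$ the expected saving is therefore at least

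$$\sum_{t\le s}E_0\big[(1-z_t)(1-c\alpha-\gamma)\big]-o(s)\ge\gamma\sum_{t\le s}(1-E_0z_t)-o(s). \tag{18}$$

By (16), the bounds (17) and (18) add up to $\gamma s-o(s)$. Since $s$ is of order $N/\log N$, the theorem follows. ∎

*Remark 4.* Two gaps remain. For the particular loss (2) with fixed $c>1$, Theorems 2 and 5 determine the worst regret only up to the factor $\log\log N$. We also do not know whether the rate in Theorem 3 is exact.
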